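# Smooth Safety Velocity Cone Navigation in Layered Random Sphere Worlds: Trails up to Dimension Three, Chaos from Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth Safety Velocity Cone (SVC) controller steers a robot to its goal from almost every initial position. We ask whether two robots that start close together take the same route. For equal balls in $\mathbb R^n$, arranged in independent isotropic layers around the goal, we express the Lyapunov exponent of the trajectories as a one-dimensional integral. It is negative for $n\le3$ and positive for $n\ge5$, whatever the width of the controller's smoothing region. For $n=4$, it is positive below a single critical width and negative above it. When it is negative, sufficiently close robots merge with high probability, and the traffic from far away reaches the goal along a set of directions of Hausdorff dimension zero. When it is positive, some exponentially small initial errors grow to order one. For homogeneous Poisson-based worlds of low density, we obtain the same exponent to leading order.

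## I. Introduction

### A. Motivation and Prior Works

Reactive navigation laws are usually judged by safety and convergence. Potential fields [1] may have local minima, which navigation functions [2] remove in known sphere worlds. In unknown environments, the sensor-based laws of [3], [4] converge almost globally among sufficiently curved convex obstacles, and hybrid feedback [5] handles arbitrary convex shapes. The SVC controller [6] projects the nominal velocity onto the tangent cone of the free space. This projection is discontinuous, and trajectories that slide along an obstacle can coincide after a finite time. Smaili and Berkane [7] spread the projection over a region of positive width. Their controller is locally Lipschitz, so distinct trajectories never meet, and it achieves almost global asymptotic stability under a curvature condition.

One may ask whether merging survives this smoothing in an asymptotic form. The answer decides whether a route is repeatable under a small error in the initial position, and whether independent robots spread through the free space or crowd onto the same paths. It is not obvious, because a round obstacle compresses a bundle of trajectories in one transverse direction and stretches it in the remaining $n-2$. We know of no earlier result on this question. Random obstacle fields were used in [8], but to study the existence of collision-free paths.

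The closest results concern stochastic flows. Le Jan [9] and Baxendale and Harris [10] showed that an isotropic Brownian flow of potential type in $\mathbb R^m$ has a top Lyapunov exponent of the sign of $m-4$. A related path-coalescence transition occurs for inertial particles [11]. These models are driven by Gaussian noise, whereas an obstacle causes a large and singular deflection. The Brownian formula with $m=n-1$ would predict contraction for $n=4$ and neutrality for $n=5$. We show that the first prediction fails for narrow smoothing regions and that the second always fails.

We borrow three techniques from that literature: isotropy makes successive stretching factors independent [12], small moments control the two-point motion [13], and the transported uniform measure is a martingale [9], [14].

### B. Contributions of the Paper

We study the controller of [7], unchanged, among balls of equal radius.

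1. We compute the mean logarithmic stretching $\Lambda_n(w)$ caused by one distant obstacle, where $w$ is the relative width of the smoothing region. We determine its sign for all $n\ge2$ and $w>0$ (Theorem 1).
2. In worlds made of independent isotropic layers, with no low-density assumption, $\Lambda_n(w)$ is the Lyapunov exponent per obstacle encountered (Theorem 2). When nonzero, its sign decides whether close robots merge or separate (Theorem 3) and whether the traffic forms trails (Theorem 4). For $n\le3$ and Matérn layers, robots merge from any fixed initial separation, with probability tending to one as they start farther away.
3. The exponent is the same, to leading order in the density, in homogeneous worlds obtained by thinning a Poisson process (Theorem 5).

### C. Organization of the Paper

Section II states the problem. Section III analyzes a single obstacle, and Section IV treats random worlds. Section V lists values of the exponent, and Section VI concludes.

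### D. Notation

Let $n\ge2$ and $m:=n-1$. We write $\mathcal B(x,r)$ for an open ball, $\mathbb S^m$ for the unit sphere of $\mathbb R^n$, $\sigma$ for its uniform probability measure, and $\omega_m$ for the volume of the unit ball of $\mathbb R^m$. The Jacobian of $f$ is $\mathbf J_f$. A *unit tangent pair* $(\xi,v)$ consists of $\xi\in\mathbb S^m$ and a unit vector $v\perp\xi$. The constant $C$ may change from line to line.

## II. Problem Formulation

The goal is the origin. The obstacles are balls of radius $r_0$ centered at the points of a finite set $\mathcal C$. The workspace is a large ball centered at the goal, so its boundary never activates the controller. Let $\epsilon$ be the safety margin and $\epsilon'>\epsilon$ the activation distance of [7]. We choose the unit of length so that $r_0+\epsilon'=1$, and set

$$a:=r_0+\epsilon,\qquad w:=\frac{\epsilon'-\epsilon}{r_0+\epsilon}=\frac1a-1.$$

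**Assumption 1.** Distinct points of $\mathcal C$ are more than $2$ apart, and $\|c\|\ge5$ for all $c\in\mathcal C$.

Let $c$ be the center nearest to $x$, and let $r:=\|x-c\|\ge a$ and $\nu:=(x-c)/r$. The gain only rescales time, so we set it to one. The closed loop of [7] is then

$$\dot x=-x+\phi(r)\max(0,x^\top\nu)\,\nu,\qquad \phi(r):=\max\Big(0,\frac{1-r}{1-a}\Big).\tag{1}$$

Outside the balls $\mathcal B(c,1)$, the robot moves along a ray toward the goal. Suppose that it starts beyond all these balls, on the ray of direction $\xi\in\mathbb S^m$. If it converges to the goal, its last segment lies on a ray whose direction we denote by $\mathbf A(\xi)$. We call $\mathbf A$ the *arrival map*. The problem is to decide whether $\mathbf A$ contracts or expands when the world is large and random.

## III. Deflection by a Single Obstacle

### A. The Deflection Map

Fix a center $c$, and let $D:=\|c\|\ge5$ and $e:=c/D$. Write $\xi=\cos\vartheta\,e+\sin\vartheta\,e'$, where $e'\perp e$ is a unit vector and $\vartheta\in[0,\pi]$. The ray of direction $\xi$ meets $\mathcal B(c,1)$ exactly when $\vartheta<\pi/2$ and the *impact parameter* $y:=D\sin\vartheta$ is less than one. These directions form the *cap* of $c$. Define

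$$h(s):=\left(\frac{(1+w)s}{1+ws}\right)^{w},\qquad 0<s\le1.\tag{2}$$

**Lemma 1.** Consider system (1) under Assumption 1. A robot entering $\mathcal B(c,1)$ along a ray of direction $\xi\ne e$ leaves it along a ray of direction $T_c(\xi)=\cos\vartheta'\,e+\sin\vartheta'\,e'$. Its new impact parameter $Y:=D\sin\vartheta'$ lies in $(a,1)$ and satisfies $Y\ge y$. Let $\beta:=Y/y$ and $s:=(Y-a)/(1-a)$.

1. If the unit tangent vector $v$ has component $U$ along the meridian $\partial\xi/\partial\vartheta$, then
$$\|\mathbf J_{T_c}(\xi)v\|^2=\beta^2\big(1-(1-q^2)U^2\big),\tag{3}$$
where $q$ depends only on $y$ and $D$, and $s\le q\le\min(1,se^{\pi/(D-1)})$.
2. One has $d\log h(s)=\chi\,d\log y$, with $\sqrt{1-D^{-2}}\le\chi\le e^{\pi/(D-1)}$. As $D\to\infty$, the function $Y(y)$ converges, in $C^1$ on compact subsets of $(0,1)$, to the function defined by $h(s)=y$. For all $D\ge5$,
$$\frac{y^{3/w}}{1+w}\le s\le\|\mathbf J_{T_c}(\xi)v\|\le\frac1y.\tag{4}$$
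3. Extended by the identity outside the cap, $T_c$ is a $C^1$ diffeomorphism from $\mathbb S^m\setminus\{e\}$ onto $\mathbb S^m$ minus the part $\{y\le a\}$ of the cap. The arrival map is the composition of the maps $T_c$, applied in order of decreasing $\|c\|$.

*Proof.* The motion stays in the plane spanned by $e$ and $e'$. Let $\theta$ be the angle between $e$ and $\nu$, and $\gamma$ the angle between $x$ and $\nu$. Put $g:=x^\top\nu=r+D\cos\theta$. While $g\ge0$,

$$\dot r=-(1-\phi)g,\qquad r\dot\theta=D\sin\theta=\|x\|\sin\gamma.$$

Hence $\dot g\le-D^2\sin^2\theta/r$. Since $\theta$ increases and $\cos\theta\ge-1/5$, the function $g$ reaches zero transversally in finite time. During this passage $r$ decreases. It stays above $a$, because $1-\phi=(r-a)/(1-a)$. At the end of the passage, $x\perp\nu$, so that $r=Y$ and $1-\phi=s$. The robot then moves along its ray with $g<0$.

During the passage, the planar vector field $f=-x+\phi g\nu$ has divergence

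$$\operatorname{div}f=-2+\phi'g+\phi\,(1+g/r).$$

Let $\varrho:=r\sin\theta$ be the distance to the axis $\mathbb Re$. Direct differentiation gives

$$\frac{d}{dt}\log(1-\phi)=\phi'g,\qquad \frac{d}{dt}\log\|x\|=-1+\phi\cos^2\gamma,\qquad \frac{d}{dt}\log\varrho=-1+\frac{\phi g}{r}.$$

Since $g=\|x\|\cos\gamma$ and $\|x\|>r$, the ratio $\varrho/\|x\|$ does not decrease. Thus $Y\ge y$. Adding the three identities, we obtain

$$\operatorname{div}f=\frac{d}{dt}\log\big((1-\phi)\|x\|\varrho\big)+\phi\sin^2\gamma.\tag{5}$$

On the entry curve $\{r=1\}$ and on the exit curve $\{g=0\}$, one has $f=-x$. The flux elements across these curves are therefore $\|x\|^2d\vartheta$ and $\|x\|^2d\vartheta'$. By Liouville's formula, their ratio is $\exp\int\operatorname{div}f\,dt$. Using (5),

$$\frac{d\vartheta'}{d\vartheta}=\beta q,\qquad q:=se^{I},\qquad I:=\int\phi\sin^2\gamma\,dt.$$

Along the passage, $\phi\le1-s$ and $\sin^2\gamma\,dt\le d\theta/(D-1)$. Hence $0\le I\le(1-s)\pi/(D-1)\le1-s$, and $q\le se^{1-s}\le1$. Tangent vectors orthogonal to the meridian are stretched by $\sin\vartheta'/\sin\vartheta=\beta$. This proves item 1.

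Next, $d\log Y=\chi s\,d\log y$, where $\chi:=e^I\cos\vartheta'/\cos\vartheta$ obeys the stated bounds. From $Y=a(1+ws)$ and (2),

$$d\log h(s)=\frac{w\,ds}{s(1+ws)},\qquad d\log Y=s\,d\log h(s).\tag{6}$$

Thus $d\log h(s)=\chi\,d\log y$. We integrate from $y=1$, where $s=1$. Since $\chi\to1$ uniformly as $D\to\infty$, both $Y$ and $dY/dy=\chi sY/y$ converge as claimed. Since $1/2\le\chi\le3$, we also get $y^3\le h(s)\le y^{1/2}$. Together with (3), this gives (4).

It follows that $Y$ increases from $a$ to $1$. Moreover, $\beta$ and $q$ tend to one at the rim of the cap, so $T_c$ is a diffeomorphism as stated.

Finally, for $\xi$ in the cap, the chord cut by $\mathcal B(c,1)$ on the ray contains the point $\sqrt{D^2-1}\,\xi$. The balls are disjoint, so the chords on any ray are ordered by the norms of the centers. In particular, centers of equal norm have disjoint caps. After leaving $\mathcal B(c,1)$, the robot has ahead of it exactly the balls whose centers have smaller norm and whose caps contain $T_c(\xi)$. This proves item 3. ∎

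In particular, $\mathbf A$ is defined at all but finitely many directions.

### B. The Mean Stretching and Its Sign

From now on, $U$ is one coordinate of a uniform random point of $\mathbb S^{m-1}$. Define

$$S_m(s):=m\,\mathbb E\,\frac{sU^2}{1-(1-s^2)U^2},\qquad \Lambda_n(w):=\frac1m\int_0^1\big(1-S_m(s)\big)\,h(s)^m\,ds.\tag{7}$$

The integral converges, since $S_m(s)\le m/s$ and $h(s)\le Cs^w$.

**Lemma 2.** Consider a unit tangent pair $(\xi,v)$. Let $c$ be uniform among the points of norm $D$ whose cap contains $\xi$. The law of $X_D:=\log\|\mathbf J_{T_c}(\xi)v\|$ does not depend on $(\xi,v)$. There is $\alpha_0>0$ such that $\sup_{D\ge5}\mathbb Ee^{\alpha_0|X_D|}<\infty$, and

$$\lim_{D\to\infty}\mathbb EX_D=\Lambda_n(w).$$

*Proof.* The impact parameter has density proportional to $y^{m-1}(1-y^2/D^2)^{-1/2}$ on $(0,1)$. The meridian at $\xi$ is a uniform unit tangent vector, independent of $y$. The first two claims therefore follow from (3) and (4).

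By Lemma 1 and dominated convergence, $\mathbb EX_D$ tends to $\mathbb E\log\beta+\mathbb EG(s)$. Here $y=h(s)$, the variable $s$ has distribution function $F:=h^m$, and

$$G(s):=\tfrac12\,\mathbb E\log\big(1-(1-s^2)U^2\big).$$

Both $\log\beta$ and $G$ vanish at $s=1$ and are $O(|\log s|)$ at zero, so we may integrate by parts without boundary terms. By (6), $d\log\beta=(s-1)\,d\log h$. Hence

$$\mathbb E\log\beta=\int(1-s)F\,d\log h=\frac1m\int(1-s)\,dF=\frac1m\int_0^1F\,ds.$$

Since $G'=S_m/m$, we also have $\mathbb EG(s)=-\frac1m\int_0^1S_mF\,ds$. ∎

The two terms of (7) represent the stretching around the obstacle and the compression along the meridian. The next theorem determines which one prevails.

**Theorem 1.** Consider $\Lambda_n(w)$ for $w>0$.

1. If $n\in\{2,3\}$, then $\Lambda_n(w)<0$.
2. If $n\ge5$, then $\Lambda_n(w)>0$.
3. There is $w_*\in(0,1)$ such that $\Lambda_4(w)$ has the sign of $w_*-w$.

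*Proof.* The moments of $U$ are $\mathbb EU^{2j}=\prod_{i=0}^{j-1}\frac{1+2i}{m+2i}$. Expanding (7) gives

$$S_m(s)=s\sum_{j\ge0}(1-s^2)^j\prod_{i=1}^{j}\frac{1+2i}{m+2i}.\tag{8}$$

For $0<s<1$, this is strictly decreasing in $m$.

The mean of $\cos^2\varphi/(s^2\cos^2\varphi+\sin^2\varphi)$ over $[0,\pi]$ equals $1/(s(1+s))$. Its mean against the density $\frac2\pi\sin^2\varphi$ equals $1/(1+s)^2$. These are the laws of $U=\cos\varphi$ for $m=2$ and $m=4$. Therefore,

$$S_1=\frac1s>1,\qquad S_2=\frac2{1+s}>1,\qquad S_4=\frac{4s}{(1+s)^2}<1.$$

Items 1 and 2 follow.

For $m=3$, put $s=1/\cosh u$. Then (8) sums to

$$S_3=\frac{3(u-\tanh u)}{\cosh u\,\tanh^3u}.$$

Thus $S_3-1$ has the sign of $\psi(u):=3(u-\tanh u)-\cosh u\,\tanh^3u$. We have $\psi(0)=0$, $\psi(\infty)=-\infty$ and

$$\psi'(u)=\frac{(\cosh u-1)(2-\cosh u)\tanh^2u}{\cosh u}.$$

Consequently, there is $s_*\in(0,1)$ such that $1-S_3$ is positive on $(0,s_*)$ and negative on $(s_*,1)$. By (6),

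$$\log\frac{h(s)}{h(s_*)}=\int_{s_*}^{s}\frac{w\,dt}{t(1+wt)}.$$

This quantity increases with $w$ when $s>s_*$ and decreases with $w$ when $s<s_*$. Hence the continuous function $w\mapsto\Lambda_4(w)/h(s_*)^3$ is strictly decreasing. It remains to show that it changes sign in $(0,1)$.

As $w\to0$, one has $h\to1$, and

$$\Lambda_4(w)\to\frac13+\frac12\int_0^1\log(1-t^2)\,dt=\log2-\frac23>0.$$

For $w=1$, one has $\frac13\int_0^1h^3ds=\frac{17}3-8\log2$. The substitution $s=(1-t^2)/(1+t^2)$ gives

$$\begin{aligned}\frac13\int_0^1S_3h^3ds&=\int_0^1\Big(\operatorname{artanh}t-\frac t{1+t^2}\Big)\frac{(1-t^2)^4}{t^2}\,dt\\&\ge\int_0^1\Big(\frac t3+\frac{t^3}5+\frac t{1+t^2}\Big)(1-t^2)^4dt=\frac1{30}+\frac1{300}+8\log2-\frac{131}{24}.\end{aligned}$$

Thus $\Lambda_4(1)\le\frac{89}8-\frac{11}{300}-16\log2<-0.002$. ∎

## IV. Random Sphere Worlds

We abbreviate $\Lambda:=\Lambda_n(w)$.

### A. Layered Worlds

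Fix a spacing $\ell>2$, and let $D_j:=5+j\ell$ for $j\ge0$.

**Assumption 2.** For $j\ge1$, the layer $\mathcal C_j$ is a random subset of the sphere $\{\|c\|=D_j\}$ whose points are more than $2$ apart. The layers are independent, and the law of each is invariant under the orthogonal group. The probability $p_j$ that a given direction lies in a cap of $\mathcal C_j$ converges to some $p>0$.

For instance, one may place any admissible pattern on each sphere, with covered fraction tending to $p$, and apply independent uniform orthogonal transformations to the patterns. Another example is given by *Matérn layers* [15]. On each sphere, take a Poisson process of a fixed positive intensity, and delete every point that has another one within distance $2$.

Let $T_j$ be the composition of the maps $T_c$ for $c\in\mathcal C_j$. By Lemma 1, the world $\mathcal C_1\cup\dots\cup\mathcal C_N$ has arrival map

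$$\mathbf A_N=T_1\circ\dots\circ T_N.$$

It is almost surely defined at any given direction. Constants in this subsection may depend on $n$, $w$ and the law of the layers.

**Theorem 2.** Consider system (1) under Assumption 2. For every unit tangent pair $(\xi,v)$, almost surely,

$$\lim_{N\to\infty}\frac1N\log\|\mathbf J_{\mathbf A_N}(\xi)v\|=p\Lambda.$$

*Proof.* Fix $N$. By the chain rule, the logarithm is a sum of one increment per layer. The caps of a layer are disjoint, and its centers have uniform intensity. Hence, given the outer layers, the increment of layer $j$ is zero with probability $1-p_j$ and otherwise has the law of $X_{D_j}$.

This conditional law is deterministic, so the increments are independent. By Lemma 2, they have a uniformly bounded exponential moment and their means tend to $p\Lambda$. Chernoff's bound shows that a deviation of size $\eta N$, for any $\eta>0$, has probability exponentially small in $N$. The Borel–Cantelli lemma completes the proof. ∎

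We now pass from infinitesimal to finite separations. For $\xi\ne\xi'$, let

$$R_j:=\frac{\|T_j(\xi)-T_j(\xi')\|}{\|\xi-\xi'\|}.$$

**Lemma 3.** Under Assumption 2, there is $\alpha_1>0$ such that $\mathbb Ee^{\alpha_1|\log R_j|}$ is bounded uniformly in $j$, $\xi$ and $\xi'$. Moreover, $\mathbb E\log R_j\to p\Lambda$ as $j\to\infty$ and $D_j\|\xi-\xi'\|\to0$.

*Proof.* Measure distances on $\mathbb S^m$ by $D_j$ times the angle. Let $\rho$ and $\rho^+$ be the distances between the two directions before and after the layer. Then $R_j$ is within a factor $\pi/2$ of $\rho^+/\rho$. Each direction stays in its cap and moves by at most $2$, so $|\rho^+-\rho|\le4$.

Set $y=s=1$ outside the caps. Let $y_0$ and $s_0$ be the minima of $y$ and $s$ over the two robots. The function $y$ is $1$-Lipschitz. If $\rho\le y_0/2$, then (4), applied along the geodesic between the two directions, gives $\rho^+\le2\rho/y_0$. Otherwise, $\rho^+/\rho\le1+8/y_0$.

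Similarly, $s$ is a $(1-a)^{-1}$-Lipschitz function of the outgoing direction, and the Jacobian of $T_j^{-1}$ has norm at most $1/s$. The same argument gives $\rho/\rho^+\le C/s_0$. By (4),

$$|\log R_j|\le C\big(1+\log(1/y_0)\big).$$

Since $\mathbb P(y_0<t)\le Ct^m$, the first claim follows.

For the second claim, let $v$ be the unit tangent vector at $\xi$ that points toward $\xi'$. The event that $\xi$ is within distance $\eta$ of the center or the rim of a cap has probability $O(\eta)$. Off this event and for $\rho<\eta/2$, either $R_j=1$ or both directions lie in a compact annulus of one cap.

Use $D_j$ times the orthogonal projection onto $e^\perp$ as a chart of that cap. It distorts distances by a factor tending to one. By item 2 of Lemma 1, the map $T_j$ in this chart converges in $C^1$ on the annulus to a fixed diffeomorphism. Therefore $\log R_j-\log\|\mathbf J_{T_j}(\xi)v\|\to0$ in probability. Both terms are uniformly integrable, so Lemma 2 gives the claim. ∎

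Let two robots start at the points $(D_N+1)\xi$ and $(D_N+1)\xi'$, where $\xi\neq\xi'$ are deterministic. Their initial separation and their arrival gap are

$$z:=D_N\|\xi-\xi'\|,\qquad \Delta_N:=\|\mathbf A_N(\xi)-\mathbf A_N(\xi')\|.$$

**Theorem 3.** Consider system (1) under Assumption 2, with $\Lambda\ne0$. There are constants $\alpha\in(0,1)$ and $b,C>0$, independent of $N$, $\xi$ and $\xi'$, such that the following holds.

1. If $\Lambda<0$, then $\mathbb P(\Delta_N>e^{-bN})\le Cz^\alpha$.
2. If $\Lambda>0$, then $\mathbb E\,\Delta_N^{-\alpha}\le C(1+e^{-bN}z^{-\alpha})$.
3. If $n\le3$ and the layers are Matérn layers, then $N^{-1}\log\Delta_N\to p\Lambda<0$ in probability as $N\to\infty$, for every fixed $z>0$.

*Proof.* Let $Z_j$ be $D_j$ times the Euclidean distance between the two directions just before layer $j$. Then

$$Z_N=z,\qquad Z_{j-1}=\frac{D_{j-1}}{D_j}R_jZ_j,\qquad Z_0=5\Delta_N.$$

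We write $\mathbb E_j$ for the expectation given the layers outside layer $j$. By Lemma 3, for small $\alpha$,

$$\mathbb E_jR_j^{\pm\alpha}\le1\pm\alpha\,\mathbb E_j\log R_j+C\alpha^2.$$

Choose the sign opposite to that of $\Lambda$. Since $D_{j-1}/D_j\to1$, there are $\alpha\in(0,1)$ and $b,\delta,J>0$ such that

$$\mathbb E_jZ_{j-1}^{\pm\alpha}\le e^{-2b}Z_j^{\pm\alpha}\qquad\text{whenever }j>J\text{ and }Z_j\le\delta.\tag{9}$$

For all $j$ and $Z_j$, the same inequality holds with $C$ in place of $e^{-2b}$.

To prove *item 1*, let $\Omega$ be the event that $Z_j\le\delta$ for all $J<j\le N$. By (9), the process $Z_j^\alpha$, stopped when $Z_j$ exceeds $\delta$, is a supermartingale as $j$ decreases to $J$. Hence

$$\mathbb P(\Omega)\ge1-(z/\delta)^\alpha.\tag{10}$$

Iterating (9) also gives $\mathbb E[Z_0^\alpha;\Omega]\le Ce^{-2bN}z^\alpha$. Markov's inequality yields item 1.

For *item 2*, we have $\mathbb E_jZ_{j-1}^{-\alpha}\le e^{-2b}Z_j^{-\alpha}+C\delta^{-\alpha}$ for all $j>J$. We iterate this inequality, and the last $J$ layers cost a constant factor.

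For *item 3*, fix $\delta'\in(0,1)$. Let $\tau$ be the number of layers crossed until $Z_j\le\delta'$. We first prove that

$$\lim_{i\to\infty}\limsup_{N\to\infty}\mathbb P(\tau>i)=0.\tag{11}$$

Only layers with large $j$ matter here. We use two facts.

*(a) While $Z_j>8$, the process $\log Z_j$ is a supermartingale.* The deflection of a direction $\xi$ depends only on the Poisson points within distance $4$ of $D_j\xi$. The two deflections are therefore independent. Each is isotropic about its incoming direction and has angle at most $2/D_j$.

If $\theta$ is the angle between $\xi$ and $\xi'$, the spherical Laplacian of $\log\|\xi-\xi'\|$ in either variable is

$$\frac{(m-1)\cos\theta-1}{4\sin^2(\theta/2)}.$$

This is nonpositive for $m\le2$. The mean value inequality, applied in each variable, gives $\mathbb E_j\log R_j\le0$.

*(b) For each $M$, there are $\delta_1,\pi_1>0$ such that, for large $j$ and $Z_j\in[\delta',M]$, one has $Z_{j-1}\le Z_j-\delta_1$ with conditional probability at least $\pi_1$.* Place a center on the great circle through the two directions, on the side of $\xi$ opposite to $\xi'$, so that $\xi$ has impact parameter $1-\delta'/2$. Its cap misses $\xi'$. It moves $\xi$ toward $\xi'$ by a scaled distance whose limit, as $j\to\infty$, lies in $(0,\delta'/2)$.

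The separation still decreases by a fixed amount for all centers in a small fixed neighborhood of this one. With probability bounded below, exactly one Poisson point lies within distance $M+5$ of $D_j\xi$, and it lies in that neighborhood. This proves (b).

By (b), from any state in $(\delta',M]$ the process reaches $[0,\delta']$ within a bounded number of layers with probability bounded below. Thus the exit time from $(\delta',M]$ has an exponential tail. Taking $M=8$ also shows that the expected number of visits to $(\delta',8]$ before $\min(\tau,i)$ is at most some $B$ independent of $i$.

Every excursion above $8$ starts at or below $z':=\max(z,12)$. For large $j$, it ends above $1$. By (a), it exceeds $M$ with probability at most $\log z'/\log M$. Hence $Z_j$ exceeds $M$ before $\min(\tau,i)$ with probability at most $(B+1)\log z'/\log M$. Choosing first $M$ and then $i$ large proves (11).

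Now fix $\eta>0$. Decrease $\delta$ and increase $J$ so that $|\mathbb E_j\log R_j-p\Lambda|\le\eta$ whenever $j>J$ and $Z_j\le\delta$. Apply (10) from time $\tau$, with $\delta'$ much smaller than $\delta$. Together with (11), this shows that, with probability arbitrarily close to one, all but a bounded number of layers satisfy this estimate. Finally,

$$\log\Delta_N=\log(z/D_N)+\sum_{j}\mathbb E_j\log R_j+\sum_j\big(\log R_j-\mathbb E_j\log R_j\big).$$

By Lemma 3, the terms of the first sum are bounded, and the second sum is a martingale with variance $O(N)$. Item 3 follows. ∎

In item 2, take $z=e^{-bN/\alpha}$. Then $\mathbb P(\Delta_N\le t)\le2Ct^\alpha$ for all $N$ and $t>0$. An exponentially small initial error thus produces an arrival gap of order one.

We next consider all initial directions at once. Let $\mu_N$ be the image of $\sigma$ under $\mathbf A_N$. It describes, in a given world, how traffic that starts uniformly outside layer $N$ arrives at the goal.

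**Theorem 4.** Consider system (1) under Assumption 2. Almost surely, $\mu_N$ converges weakly to a probability measure $\mu$, and the following holds.

1. If $\Lambda<0$, then $\mu$ is carried by a set of Hausdorff dimension zero.
2. If $\Lambda>0$, then $\mu$ gives no mass to any Borel set of Hausdorff dimension less than the constant $\alpha$ of Theorem 3.

*Proof.* By isotropy, the expected image of $\sigma$ under $T_{N+1}$ is $\sigma$. Thus $\int f\,d\mu_N$ is a bounded martingale for each continuous $f$. Applying the martingale convergence theorem to a countable dense family gives $\mu$. It also shows that $\mu_N$ is the conditional expectation of $\mu$ given the first $N$ layers.

Suppose that $\Lambda<0$. Choose a deterministic net of $\mathbb S^m$ with mesh $N^{-2/\alpha}/D_N$ and cardinality polynomial in $N$. Let $\mathcal G_N$ be the union of the closed balls of radius $e^{-bN}$ centered at the images of the net under $\mathbf A_N$. Apply item 1 of Theorem 3 to each direction and its nearest net point. This gives

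$$\mathbb E\,\mu(\mathbb S^m\setminus\mathcal G_N)=\mathbb E\,\mu_N(\mathbb S^m\setminus\mathcal G_N)\le CN^{-2}.$$

By the Borel–Cantelli lemma, $\mu$ is almost surely carried by $\liminf_N\mathcal G_N$. This set has dimension zero, since each $\mathcal G_N$ consists of polynomially many balls of exponentially small radius.

Suppose that $\Lambda>0$. Since $\alpha<1\le m$, integrating item 2 of Theorem 3 against $\sigma\otimes\sigma$ gives

$$\sup_N\mathbb E\iint\|\xi-\xi'\|^{-\alpha}\,d\mu_N(\xi)\,d\mu_N(\xi')<\infty.$$

By lower semicontinuity and Fatou's lemma, the same integral for $\mu$ is almost surely finite. A measure for which this integral is finite gives no mass to Borel sets of dimension less than $\alpha$ [16, Chap. 8]. ∎

### B. Homogeneous Worlds

Layered worlds are organized around the goal. The following model shows that the exponent does not come from that organization.

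Let $\mathcal P_L$ be a Poisson process of intensity $\lambda$ in $\{5\le\|c\|\le L\}$. A *thinning* is any subset $\mathcal C\subset\mathcal P_L$ that satisfies Assumption 1 and contains every point of $\mathcal P_L$ having no other within distance $2$. This includes Matérn's hard-core rules [15] and random sequential packing. It also allows overlaps to be resolved by an adversary.

**Theorem 5.** Consider system (1) and a unit tangent pair $(\xi,v)$. For every $\eta>0$, there is $\lambda_0=\lambda_0(n,w,\eta)>0$ with the following property. If $0<\lambda<\lambda_0$, then, with probability tending to one as $L\to\infty$, the arrival map of every thinning of $\mathcal P_L$ satisfies

$$\left|\frac{\log\|\mathbf J_{\mathbf A}(\xi)v\|}{\lambda\omega_mL}-\Lambda\right|\le\eta.\tag{12}$$

*Proof.* We compare all thinnings with one auxiliary process. Fix a small $\zeta>0$, and independently mark each point of $\mathcal P_L$ as *kept* with probability $1-\zeta$. Starting from $(\xi,v)$, examine the points in order of decreasing norm. Apply $T_c$ and its Jacobian at each kept point, ignoring overlaps.

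Call a point $c$ a *hit* if its cap contains the current direction. Call it *near* if it makes an angle at most $6/\|c\|$ with the current direction. Every hit is near.

Given the norms of all the points, their directions are independent and uniform. By isotropy, the status of a point and the logarithmic stretching it causes have a joint law that depends only on its norm, and not on the past. The norms, with these labels, therefore form a marked Poisson process. Near points occur at rate at most $C\lambda$, and the rate of hits divided by $\lambda$ tends to $\omega_m$ as the norm grows. We need three estimates.

First, let $\Omega$ be the event that the auxiliary composition violates (12). Its logarithmic stretching is a compound Poisson sum. By Lemma 2 and Chernoff's bound, for $\zeta|\Lambda|<\eta/4$, $\zeta\le1/2$ and large $L$,

$$\mathbb P(\Omega)\le2e^{-b\lambda L},$$

where $b>0$ depends only on $n$, $w$ and $\eta$.

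Second, the number $H$ of hits is a Poisson variable with mean at most $C\lambda L$. Hence

$$\mathbb E(1-\zeta)^{-3H}\le e^{C\zeta\lambda L}.$$

Third, let $K$ count the near points whose norm is within $2$ of the norm of another near point. Any two such norms lie in a common interval of one of the two families $[4i,4i+4)$ and $[4i+2,4i+6)$. Thus $K\le K_1+K_2$, where each of $K_1,K_2$ is a sum of at most $L$ independent terms $P\mathbf 1_{P\ge2}$, with $P$ Poisson of mean at most $C\lambda$. For $\lambda\le1$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\zeta^{-3K}\le e^{C_\zeta\lambda^2L}.$$

We claim that $K$ counts every hit $c$ that has another point $c'$ of $\mathcal P_L$ within distance $2$. This is clear if $c'$, or a point of intermediate norm, is a hit. Otherwise, the current direction lies in the cap of $c$ when $c'$ is examined. Its angle with $c'$ is then at most

$$\arcsin(1/\|c\|)+\arcsin(2/\|c'\|)<6/\|c'\|,$$

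so $c'$ is near. This proves the claim.

Now condition on $\mathcal P_L$, and suppose that some thinning $\mathcal C$ violates (12). Run the same procedure, keeping exactly the points of $\mathcal C$. By Lemma 1, this computes the arrival map of $\mathcal C$. Suppose that this run has $H'$ hits, of which $K'$ are not in $\mathcal C$.

The random marks agree with $\mathcal C$ at these $H'$ points with probability $(1-\zeta)^{H'-K'}\zeta^{K'}$. When they do, the two runs coincide. Then $\Omega$ occurs, $H=H'$, and $K\ge K'$ by the claim. Consequently,

$$\mathbb E\big[\mathbf 1_\Omega\,(1-\zeta)^{-H}\zeta^{-K}\,\big|\,\mathcal P_L\big]\ge1.$$

Take expectations and apply Hölder's inequality with three equal exponents. The probability that some thinning violates (12) is at most

$$2\exp\Big(\frac{\lambda L}3\big(-b+C\zeta+C_\zeta\lambda\big)\Big).$$

Choosing first $\zeta$ and then $\lambda_0$ small makes the exponent negative. ∎

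For $\eta<|\Lambda|$, Theorem 5 gives exponential contraction or expansion according to the sign found in Theorem 1.

## V. Numerical Values

The table evaluates (7) in the limit of a narrow smoothing region and at $w=1$.

| $n$ | $\lim_{w\to0}\Lambda_n(w)$ | $\Lambda_n(1)$ |
|---|---|---|
| 2 | $-\infty$ | $2-4\log2\approx-0.773$ |
| 3 | $\frac12-\log2\approx-0.193$ | $\frac{11}2-8\log2\approx-0.045$ |
| 4 | $\log2-\frac23\approx0.026$ | $\approx-0.003$ |
| 5 | $\frac34-\log2\approx0.057$ | $\frac{1331}{60}-32\log2\approx0.003$ |

In three dimensions and for a narrow smoothing region, each obstacle encountered reduces a small separation by about 18% in geometric mean. The positive exponents are smaller in magnitude, so separation needs many encounters to become visible. Quadrature of (7) gives $w_*\approx0.28$. This value is only numerical, and Theorem 1 proves $0<w_*<1$.

## VI. Conclusion

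Smoothing the SVC controller prevents trajectories from meeting, but they can still approach each other exponentially fast. Among equal balls in independent isotropic layers, the routes contract and form trails in two and three dimensions, for every smoothing width. From dimension five on, they are exponentially sensitive to the initial position. In dimension four, the smoothing width selects between the two behaviors.

For homogeneous worlds, we obtained only the infinitesimal exponent, and only at low density. The two-robot behavior at $n=4$ and $w=w_*$ remains open, as does the sign of the exponent among non-spherical obstacles in three dimensions.
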